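# The Cost of Symmetrization in a Second-order Method for Compressed Sensing Problems with Complex and Redundant Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complex dictionaries, which include isotropic total variation, the primal-dual Newton matrix of a pseudo-Huber smoothed $\ell_1$-analysis problem is not symmetric. Its skew part vanishes at the solution and is routinely discarded. We ask whether this remains harmless when the smoothing parameter $\mu$ tends to zero, and show that it does not. On a fixed strictly complementary problem, and from an open set of points arbitrarily close to the solution, the symmetrized method needs $\Theta(\log(1/\mu))$ iterations, while the unsymmetrized method needs $O(\log\log(1/\mu))$. We then give a symmetric positive definite matrix with the same sparsity pattern which restores the faster rate. With either this matrix or the unsymmetrized one, accuracy $\varepsilon$ is reached in $3\log_2\log(1/\varepsilon)+C$ iterations, where neither $C$ nor the region of convergence depends on $\mu$. The dual solution need not be unique. Dictionaries that are not in general position are covered by a safeguard in the dual update.

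**Key words.** $\ell_1$-analysis, total variation, primal-dual Newton method, symmetrization, uniform convergence

## 1. Introduction

A signal whose image under a dictionary $W\in\mathbb C^{n\times l}$ is sparse can be estimated from measurements $b\in\mathbb R^m$ by solving

$$\text{minimize}\quad f(x):=c\|W^*x\|_1+\tfrac12\|Ax-b\|^2,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $c>0$. Isotropic total variation (iTV) is the case in which the real and imaginary parts of $W^*x$ are horizontal and vertical differences of an image. Dassios, Fountoulakis and Gondzio [4] pass to the smooth problem

$$\text{minimize}\quad f^\mu(x):=c\sum_{i=1}^l\Big(\big(\mu^2+|W_i^*x|^2\big)^{1/2}-\mu\Big)+\tfrac12\|Ax-b\|^2, \tag{1.2}$$

where $W_i$ are the columns of $W$. They solve it by a primal-dual Newton conjugate gradients method (pdNCG), derived from that of Chan, Golub and Mulet [3].

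For complex $W$ the Newton matrix is not symmetric, and pdNCG keeps only its symmetric part. The discarded part tends to zero along the iterates, so convergence is superlinear for each fixed $\mu$ [4, Theorem 4.7]. However, the reason for using a primal-dual method is its behaviour for small $\mu$, on which this argument is silent. In this paper we determine whether fast local convergence holds uniformly in $\mu$, and whether symmetrization affects the answer.

### 1.1. Brief Description of Earlier Work

Symmetrization is proposed in [3]. It is also used for Huber-regularized total variation [6] and for viscous-plastic flow [9], where it is again justified by its vanishing at convergence. Andersen, Christiansen, Conn and Overton [1] meet the same matrix in an interior-point method for sums of norms. They compare several variants experimentally, including symmetrization with a skew corrector term. This is the closest earlier treatment of our question that we know.

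The local theories in [4, 5, 6] fix the smoothing parameter, as does the recent one of Bartels and Kaltenbach [2] for a prox-based linearization. The region of quadratic convergence in [5], which treats $W=I$, is explicit and shrinks polynomially with $\mu$. The estimates of Tai, Winther, Zhang and Zheng [11] are uniform in the smoothing parameter, but concern the linear solver. Quadratic convergence is known for other algorithms that solve the nonsmooth sum-of-norms problem under regularity conditions [7, 8]. We know of no rate uniform in $\mu$ for the iteration of [3, 4], and of no lower bound that separates its symmetrized and unsymmetrized forms.

### 1.2. Conditions on the Solution

We discard zero columns of $W$. Let $L_i:=W_i^\top$ if $W_i$ is real. Otherwise let $L_i$ be the $2\times n$ matrix with rows $\operatorname{Re}W_i^\top$ and $\operatorname{Im}W_i^\top$. Then $|W_i^*x|=|L_ix|$. For an index set $Z$, the matrix $L_Z$ is obtained by stacking the $L_i$ with $i\in Z$.

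Let $x_c$ solve (1.1), let $\mathcal N:=\{i: L_ix_c=0\}$, and let $\mathcal B$ be the complement of $\mathcal N$. A *multiplier* is a vector $g^*=(g_i^*)$ such that

$$A^\top(Ax_c-b)+c\sum_iL_i^\top g_i^*=0,\qquad g_i^*=\frac{L_ix_c}{|L_ix_c|}\ \ (i\in\mathcal B),\qquad |g_i^*|\le1\ \ (i\in\mathcal N).$$

It is *$\gamma$-strict*, for $\gamma<1$, if $|g_i^*|\le\gamma$ for all $i\in\mathcal N$.

**Assumption 1.1.** $\operatorname{Ker}(L_{\mathcal N})\cap\operatorname{Ker}(A)=\{0\}$, and there is a $\gamma$-strict multiplier for some $\gamma<1$.

This assumption is in force throughout. Its first part is condition (1.4) of [4], and implies that (1.2) has a unique solution $x_\mu$. The second part is strict complementarity, which cannot be dropped (Remark 3.8). Some statements refer to the further condition

$$L_Z\ \text{has full row rank or full column rank for every } Z\subseteq\mathcal N. \tag{1.3}$$

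Condition (1.3) holds for $W=I$ and for dictionaries in general position, however redundant. It typically fails for iTV.

### 1.3. Contribution

There are three contributions.

First, we prove a local iteration bound that is uniform in $\mu$ (Theorem 3.7). It holds for the unsymmetrized method under (1.3), and for every dictionary if the dual update is skipped on coefficients smaller than $\mu\log(1/\mu)$ until the last few iterations. For real dictionaries satisfying (1.3), it applies to pdNCG without modification.

Second, we prove that symmetrization destroys this bound. On a large class of problems the symmetrized step reduces the error by at most a constant factor, in almost every direction (Proposition 4.1). On an explicit problem this happens at every iteration, until the error is close to $\mu$ (Theorem 4.2).

Third, we identify the lost property as a secant equation and restore it with a symmetric positive definite matrix, so that conjugate gradients remain applicable. Theorem 3.7 covers this matrix too. With continuation, the resulting method needs $O(\log\log(1/\mu))$ linear systems from any starting point (Theorem 5.1).

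We count linear systems and assume that they are solved exactly. The constants depend on the problem.

### 1.4. Format of the Paper and Notation

Section 2 describes the methods. Section 3 proves the uniform rate, and Section 4 proves the lower bounds. Section 5 treats continuation, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $|\cdot|$ for the Euclidean norm of a single block. Replacing $A,b$ by $A/\sqrt c,\ b/\sqrt c$, we assume that $c=1$. We set $K:=\log(1/\mu)$. Positive constants $C$, including those in $O(\cdot)$, may change from line to line. They may depend on $A$, $W$, $b$, $\gamma$ and the line-search parameters, but not on $\mu$ or on the iterate.

## 2. Primal-Dual Newton Methods

### 2.1. The Methods

Let $r_i:=(\mu^2+|L_ix|^2)^{1/2}$ and $s_i:=L_ix/r_i$, so that $1-|s_i|^2=\mu^2/r_i^2$. Then

$$\nabla f^\mu(x)=A^\top(Ax-b)+\sum_iL_i^\top s_i,\qquad \nabla^2f^\mu(x)=A^\top A+\sum_i\frac{L_i^\top(I-s_is_i^\top)L_i}{r_i}.$$

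Fix $\tau_1\in(0,1)$ and $\tau_2\in(0,1/2)$. Given $x$, dual variables with $|g_i|\le1$, and blocks $M_i$ specified below, one iteration is as follows.

1. Solve $B\Delta x=-\nabla f^\mu(x)$, where $B:=A^\top A+\sum_iL_i^\top M_iL_i/r_i$. Set $\beta:=\Delta x^\top B\Delta x$.
2. Set $\tilde g_i:=s_i+M_iL_i\Delta x/r_i$ and $g_i^+:=\tilde g_i/\max\{1,|\tilde g_i|\}$.
3. Set $x^+:=x+\alpha\Delta x$, where $\alpha$ is the largest of $1,\tau_1,\tau_1^2,\dots$ such that $f^\mu(x+\alpha\Delta x)\le f^\mu(x)-\tau_2\alpha\beta$.

We consider three blocks, evaluated at $(s,g)=(s_i,g_i)$:

$$M^N:=I-gs^\top,\qquad M^S:=I-\tfrac12(gs^\top+sg^\top),\qquad M^R:=I-ss^\top+\frac{(s-g)(s-g)^\top}{1-s^\top g}.$$

- **Rule N** uses $M^N$. It is Newton's linearization of the system $A^\top(Ax-b)+\sum_iL_i^\top g_i=0$, $\ r_ig_i=L_ix$.
- **Rule S1** uses $M^S$ in step 1 and $M^N$ in step 2. This is pdNCG. (The off-diagonal entries of $M^N$ are printed with the opposite sign in [4, (3.2)]. We use the sign given by differentiation.)
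- **Rule S2** uses $M^S$ in both steps, following the practice of [9].
- **Rule R** uses $M^R$ in both steps if $|g_i|+r_i<1$, and $M^S$ otherwise.

Rule R is the one we propose. It changes only the $1\times1$ and $2\times2$ blocks, so it preserves the sparsity pattern of $B$ and the cost of a product with $B$. For $|s|=1$, the block $M^R$ is the BFGS update of the identity for the pair $(s,s-g)$. Quasi-Newton formulae were used to construct symmetric primal-dual scalings in conic optimization by Tunçel [13].

When $r_i$ is comparable to $\mu$, step 2 largely forgets the old value of $g_i$. If (1.3) fails, this can move $g$ far from its starting value. For that case we use the following optional modification.

**Safeguard.** In step 2, keep $g_i^+:=g_i$ whenever $r_i\le K\mu$ and $\beta>\mu$.

### 2.2. Properties of the Blocks

The next lemma shows that all three blocks are positive definite and consistent with the Hessian. They differ in how well they satisfy the *secant equation* $Ms=s-g$.

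**Lemma 2.1.** *Let $|s|<1$, $|g|\le1$ and $M\in\{M^N,M^S,M^R\}$. Put $\epsilon:=1-|s|^2$ and $t:=1-s^\top g$.*

*(a) $\|M\|\le3$ and $v^\top Mv\ge\frac14(1-|s||g|)|v|^2$ for all $v$.*

*(b) $\|M-(I-ss^\top)\|$ is at most $|g-s|$ for $M^N$ and $M^S$, and at most $2|g-s|/(1-|s|)$ for $M^R$.*

*(c) The defect $e:=Ms-(s-g)$ equals*

$$e^N=\epsilon g,\qquad e^R=\epsilon\Big(s-\frac{s-g}{t}\Big),\qquad e^S=\epsilon g+\tfrac12\big(|s|^2g-(s^\top g)s\big).$$

*Proof.* Parts (b) and (c), and part (a) for $M^N$ and $M^S$, follow directly from the definitions. Since $|s-g|^2\le2t$, we have $0\preceq M^R\preceq3I$. In dimension two the adjugate of $I-ss^\top$ is $\epsilon I+ss^\top$, and $s^\top(s-g)=t-\epsilon$. Hence

$$\det M^R\ge\epsilon+(t-\epsilon)^2/t\ge\tfrac34t .$$

The smallest eigenvalue is therefore at least $t/4\ge(1-|s||g|)/4$. The scalar case follows by placing $s$ and $g$ on a coordinate axis. ∎

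To see the role of the defect, let $g^*$ be any multiplier, and write $d:=x-x_c$ and $d^+:=d+\Delta x$. Since $\nabla f^\mu(x)=A^\top Ad+\sum_iL_i^\top(s_i-g_i^*)$, step 1 gives

$$Bd^+=\sum_iL_i^\top p_i,\qquad p_i:=M_iL_id/r_i-s_i+g_i^*. \tag{2.1}$$

For $i\in\mathcal N$ we have $L_id=r_is_i$, and therefore

$$p_i=g_i^*-g_i+e_i\qquad(i\in\mathcal N). \tag{2.2}$$

When $r_i\gg\mu$, the defects $e^N$ and $e^R$ are negligible. In contrast, $e^S$ is approximately half of the component of $g_i$ orthogonal to $L_ix$. This need not be small, however close $(x,g)$ is to $(x_c,g^*)$.

**Remark 2.2.** Rule R switches between two blocks because no continuous symmetric positive semidefinite block $M(s,g)$ satisfies both $M(s,s)=I-ss^\top$ and the secant equation for $|s|=1$. Indeed, for $s=(1,0)$ and $g=(\cos\varphi,\sin\varphi)$, the secant equation and $\det M\ge0$ force $M_{22}\ge1+\cos\varphi$. This bound tends to $2$ as $g\to s$, whereas $M(s,s)_{22}=1$.

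## 3. Convergence Analysis

In this section $g^*$ is a $\gamma$-strict multiplier and

$$\theta:=\|d\|+\|g-g^*\|+\mu .$$

Suppose that $\theta$ is small. For $i\in\mathcal N$ we then have $r_i\le C\theta$ and $|g_i|\le(1+\gamma)/2$. For $i\in\mathcal B$ we have $r_i\ge1/C$ and $|g_i|\ge1-\theta$. Hence Rule R uses $M^R$ on $\mathcal N$ and $M^S$ on $\mathcal B$. By Lemma 2.1(c), Rules N and R satisfy

$$|e_i|\le C\mu/r_i\qquad(i\in\mathcal N). \tag{3.1}$$

For $i\in\mathcal B$, let $H_i:=(I-g_i^*g_i^{*\top})/|L_ix_c|$. Taylor's theorem and Lemma 2.1(b) give, for every rule,

$$s_i=g_i^*+H_iL_id+O(\|d\|^2+\mu^2),\qquad M_i/r_i=H_i+O(\|d\|+|g_i-g_i^*|+\mu).$$

Consequently,

$$|p_i|\le C\big((\|d\|+|g_i-g_i^*|)\|d\|+\mu\big)\qquad(i\in\mathcal B). \tag{3.2}$$

### 3.1. Estimates for One Step

The numbers $r_i$, $i\in\mathcal N$, may differ by many orders of magnitude. The next lemma shows that their ratios do not matter. It is a version, for nonsymmetric block weights, of the bound on scaled pseudoinverses of Stewart [10] and Todd [12].

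**Lemma 3.1.** *If $\theta$ is small, then $\|B^{-1}\|\le C$ and $\|L_iB^{-1}\|+\|B^{-1}L_i^\top\|\le Cr_i$ for $i\in\mathcal N$.*

*Proof.* Write $B=H+\sum_{i\in\mathcal N}L_i^\top M_iL_i/r_i$, where $\|H\|\le C$ and $v^\top Hv\ge\|Av\|^2$. Lemma 2.1(a) and Assumption 1.1 give $v^\top Bv\ge\|v\|^2/C$, so $\|B^{-1}\|\le C$.

Let $Bv=y$ with $\|y\|=1$, and number the elements of $\mathcal N$ so that $r_1\le r_2\le\cdots$. We prove $|L_jv|\le Cr_j$ by downward induction on $j$. Let $a^2:=\sum_{i\le j}|L_iv|^2$, and let $v'$ be the orthogonal projection of $v$ onto $(\bigcap_{i\le j}\operatorname{Ker}L_i)^\perp$. Then $L_iv'=L_iv$ for $i\le j$. Also $\|v'\|\le Ca$, because there are only finitely many index sets. By the induction hypothesis,

$$\frac{a^2}{Cr_j}\le\sum_{i\le j}\frac{(L_iv)^\top M_iL_iv}{r_i}=v'^\top\Big(y-Hv-\sum_{i\in\mathcal N,\ i>j}\frac{L_i^\top M_iL_iv}{r_i}\Big)\le Ca .$$

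Thus $a\le Cr_j$, which bounds $L_jB^{-1}$. The same argument applies to $B^\top$. ∎

Since multipliers need not be unique, $\|g-g^*\|$ need not decrease. We use a finer measure of progress. For $F\subseteq\mathcal N$ define

$$\rho:=L_{\mathcal N}^\top(g_{\mathcal N}-g^*_{\mathcal N}),\qquad \delta:=\|d\|+\|g_{\mathcal B}-g^*_{\mathcal B}\|+\operatorname{dist}(\rho,\operatorname{Range}L_F^\top),\qquad r_F:=\max_{i\in F}r_i .$$

For $F=\emptyset$ the range is $\{0\}$ and $r_F=0$. In all cases $\delta\le C\theta$. We also write $z_i:=\tilde g_i-g_i$ and $\tilde\rho:=L_{\mathcal N}^\top(\tilde g_{\mathcal N}-g^*_{\mathcal N})$.

**Lemma 3.2.** *For Rules N and R, small $\theta$ and every $F\subseteq\mathcal N$,*

$$\|d^+\|+\|\tilde g_{\mathcal B}-g^*_{\mathcal B}\|+\|\tilde\rho\|\le C(\delta\|d\|+\theta r_F+\mu), \tag{3.3}$$

$$|L_id^+|+r_i|z_i|\le C(\delta r_i+\theta r_F+\mu)\qquad(i\in\mathcal N). \tag{3.4}$$

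*Proof.* Projecting $\rho$ onto $\operatorname{Range}L_F^\top$, we can write $\rho=L_{\mathcal N}^\top v'+L_F^\top v''$ with $\|v'\|\le C\delta$ and $\|v''\|\le C\theta$. By (2.1) and (2.2),

$$d^+=B^{-1}\big(L_{\mathcal B}^\top p_{\mathcal B}-L_{\mathcal N}^\top v'\big)+B^{-1}\big(L_{\mathcal N}^\top e_{\mathcal N}-L_F^\top v''\big).$$

By Lemma 3.1 and (3.1), the second term has norm at most $C(\mu+\theta r_F)$. By Lemma 3.1, (3.2) and the bound $r_i\le C\|d\|+\mu$ on $\mathcal N$, the first term has norm at most $C(\delta\|d\|+\mu)$. Its image under $L_i$, $i\in\mathcal N$, has norm at most $Cr_i(\delta+\mu)$. This proves the bounds on $d^+$ and $L_id^+$.

The remaining bounds follow from the identities

$$z_i=M_iL_id^+/r_i-e_i\ \ (i\in\mathcal N),\qquad \tilde g_i-g_i^*=M_iL_id^+/r_i-p_i\ \ (i\in\mathcal B),$$

$$A^\top Ad^++L_{\mathcal B}^\top(\tilde g_{\mathcal B}-g_{\mathcal B}^*)+\tilde\rho=0 .\qquad∎$$

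Taking $F=\emptyset$ gives in particular

$$\|d^+\|\le C(\theta\|d\|+\mu),\qquad |L_id^+|\le C(\theta r_i+\mu)\quad(i\in\mathcal N). \tag{3.5}$$

### 3.2. The Line-Search

Define

$$P(d):=\sum_{i\in\mathcal N}\big(|L_id|-g_i^{*\top}L_id\big),\qquad Q(d):=\|Ad\|^2+\sum_{i\in\mathcal B}(L_id)^\top H_iL_id,\qquad E:=P+\tfrac12Q .$$

By Assumption 1.1, for $\|d\|\le1$ the quantity $E(d)$ is bounded above and below by positive multiples of $\|L_{\mathcal N}d\|+\|d\|^2$. We have $0\le f-f^\mu\le l\mu$ and $0\le|L_ix|-s_i^\top L_ix\le\mu$. Expanding the terms with $i\in\mathcal B$, we obtain for small $\|d\|+\mu$

$$f^\mu(x)-f(x_c)=E(d)+O(\|d\|^3+\mu),\qquad \nabla f^\mu(x)^\top d=P(d)+Q(d)+O(\|d\|^3+\mu). \tag{3.6}$$

For $\Lambda>0$, the set $\Omega_\Lambda:=\{x:f^\mu(x)\le f(x_c)+\Lambda\mu\}$ is convex and contains $x_c$ and $x_\mu$. For small $\mu$, (3.6) shows that it misses a small fixed sphere around $x_c$, so it lies inside that sphere. Applying (3.6) again gives

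$$\|L_{\mathcal N}x\|\le C\mu,\qquad\|x-x_c\|\le C\sqrt\mu\qquad(x\in\Omega_\Lambda), \tag{3.7}$$

where $C$ also depends on $\Lambda$. We next show that unit steps are accepted as long as $E$ is large compared with $\mu$.

**Lemma 3.3.** *For Rules N and R there is $\Lambda_0$ such that, if $\theta$ is small and $E(d)\ge\Lambda_0\mu$, then $\alpha=1$, $\beta>\mu$ and $E(d^+)\le E(d)/2$.*

*Proof.* Write $E=E(d)$. By (3.5), $E(d^+)\le C(\theta E+\mu)$, and

$$|\nabla f^\mu(x)^\top d^+|\le C\big(\|L_{\mathcal N}d^+\|+(\|d\|+\mu)\|d^+\|\big)\le C(\theta E+\mu).$$

Since $\beta=\nabla f^\mu(x)^\top(d-d^+)$, (3.6) yields

$$\beta=P(d)+Q(d)+O(\theta E+\mu),\qquad f^\mu(x)-f^\mu(x+\Delta x)=E+O(\theta E+\mu).$$

The claims follow from $E\le P+Q\le2E$ and $\tau_2<1/2$. ∎

### 3.3. Local Rate of Convergence

The iteration has two phases. The first brings $E$ down to order $\mu$. Its main difficulty is to keep $g_{\mathcal N}$ away from the boundary of its constraint set. As in Wright's analysis of stabilized sequential quadratic programming [14], we do this by summing the dual steps.

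**Lemma 3.4.** *Use Rule N or R, and suppose that the safeguard is used or that (1.3) holds. There is $\Lambda$ such that, if the initial value $\theta_0$ is small, the first index $k_*$ with $E(d^{k_*})\le\Lambda\mu$ satisfies $k_*\le2\log_2K+C$. Moreover, $\|d^k\|\le2^{-2^k}+CK\mu$ for $k\le k_*$.*

*Proof.* We choose a small $\bar\theta$, then a large $\Lambda\ge\Lambda_0$, and finally a small bound on $\theta_0$. Since $\mu\le\theta_0$, we may assume $K\ge\Lambda$. The constants below do not depend on $\Lambda$.

Let $k_1$ be the first index $k$ at which $\theta_k>\bar\theta$, or $k\ge K$, or $k=k_*$. For $k<k_1$, Lemma 3.3 applies. Put $F_k:=\{i\in\mathcal N:r_i^k\le K\mu\}$ if the safeguard is used, and $F_k:=\emptyset$ otherwise. For $k<k_1$ this is exactly the set of skipped dual updates. Define $\delta_k$ with $F=F_k$. By (3.5),

$$r_i^{k+1}\le C(\theta_kr_i^k+\mu)\le\tfrac12\max\{r_i^k,K\mu\}\qquad(i\in\mathcal N), \tag{3.8}$$

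so $F_k\subseteq F_{k+1}$.

We claim that there are numbers $a_k\ge0$ with $\sum_{k<k_1}a_k\le2l$ such that

$$|z_i^k|\le C\big(\delta_k+(\theta_k+1/\Lambda)a_k\big)\qquad(i\in\mathcal N\setminus F_k,\ k<k_1). \tag{3.9}$$

With the safeguard, take $a_k:=\sum_{i\in\mathcal N\setminus F_k}K\mu/r_i^k$. Then (3.9) follows from (3.4). By (3.8), each summand at least doubles at every step for as long as it is present, and it is less than one. This bounds the sum.

Without the safeguard, choose $\kappa>0$ such that $\max_{i\in Z}|L_iv|\ge\kappa\|v\|$ for all $v$ whenever $L_Z$ has full column rank. Let $Z:=\{i\in\mathcal N:r_i^k<\kappa\|d^k\|\}$. Then $L_Z$ does not have full column rank, so $L_Z^\top$ is injective by (1.3). For $i\in\mathcal N\setminus Z$, (3.4) gives $|z_i^k|\le C(\delta_k+\mu/\|d^k\|)$. By (3.3),

$$L_{\mathcal N}^\top z^k_{\mathcal N}=\tilde\rho^k-\rho^k=O(\delta_k+\mu),$$

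so the same bound holds for $i\in Z$. Since $E(d^k)\le C\|d^k\|$, (3.9) holds with $a_k:=\Lambda\mu/E(d^k)$. These numbers sum to at most $2$ by Lemma 3.3. This proves the claim.

By (3.9), $|\tilde g_i^k|\le\gamma+C(\bar\theta+1/\Lambda)<1$ for $i\in\mathcal N\setminus F_k$, so these blocks are not projected. Hence $\rho^{k+1}-\tilde\rho^k\in\operatorname{Range}L_{F_{k+1}}^\top$. On $\mathcal B$, the projection does not increase the distance to $g_i^*$. Therefore (3.3) gives $\delta_{k+1}\le C_1(\delta_k^2+K\mu)$ for a constant $C_1\ge1$. If $4C_1\delta_0\le1$ and $8C_1^2K\mu\le1$, induction yields

$$\delta_k\le\delta_0\,2^{1-2^k}+2C_1K\mu\qquad(k\le k_1). \tag{3.10}$$

In addition, (3.9) gives

$$\theta_{k+1}\le(1+Ca_k)\theta_k+C(\delta_k+\delta_{k+1}+a_k/\Lambda).$$

Since $\prod_k(1+Ca_k)\le e^{2lC}$ and $k_1\le K+1$, we obtain $\theta_{k_1}\le C(\theta_0+K^2\mu+1/\Lambda)$. Our choices make this at most $\bar\theta$, which excludes the first alternative in the definition of $k_1$.

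Finally, (3.10) gives $E(d^k)\le CK\mu$ once $k\ge\log_2K+1$, and each further step halves $E$. Hence $k_1\le2\log_2K+C$. This is less than $K$ for small $\mu$, so $k_1=k_*$. ∎

In the second phase, a change of variables removes $\mu$ from all constants. This phase is fast for every rule.

**Lemma 3.5.** *Fix $\Lambda$, and let $\mu$ be small, $x^0\in\Omega_\Lambda$ and $|g_i^0|\le1$ for all $i$. For each of the four rules, with or without the safeguard, $\|x^k-x_\mu\|\le C\sqrt\mu$ for all $k$, and $\|x^k-x_\mu\|\le2^{-2^{k-C}}$ for $k\ge C$. Here $C$ also depends on $\Lambda$.*

*Proof.* The iterates stay in $\Omega_\Lambda$, so the first claim follows from (3.7). Put

$$G:=I+L_{\mathcal N}^\top L_{\mathcal N}/\mu,\qquad x=x_\mu+\sqrt\mu\,G^{-1/2}y,\qquad\Phi(y):=f^\mu(x)/\mu,\qquad\bar B:=G^{-1/2}BG^{-1/2}.$$

Step 1 becomes $\bar B\Delta y=-\nabla\Phi(y)$, step 3 becomes the same line-search for $\Phi$, and $\beta=\mu\,\Delta y^\top\bar B\Delta y$. By (3.7), $\|y\|\le C$ on $\Omega_\Lambda$.

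For $i\in\mathcal N$, the map $y\mapsto L_ix/\mu$ is affine with Lipschitz constant at most one. On any fixed ball in the variable $y$, and for small $\mu$, we therefore have $\mu\le r_i\le C\mu$ and $|s_i|\le1-1/C$ on $\mathcal N$, while $r_i\ge1/C$ on $\mathcal B$. By Lemma 2.1(a) and Assumption 1.1, both $\bar B$ and $\nabla^2\Phi$ have norm at most $C$ and symmetric part at least $I/C$, whatever $g$ is. The third derivatives of $\Phi$ are also bounded. Indeed, up to constants, the terms with $i\in\mathcal N$ are $(1+|L_ix/\mu|^2)^{1/2}$, and those with $i\in\mathcal B$ contribute $O(\sqrt\mu)$. For the same reason, the first two derivatives of each $s_i$ with respect to $y$ are bounded.

It follows that $\|\Delta y\|\le C\|y\|$ and $\alpha\ge1/C$, and that each step multiplies $\Phi-\min\Phi$ by at most $1-1/C$. After a bounded number of steps, $\|y^k\|$ therefore stays below any prescribed constant. Then $\beta\le\mu$, and the safeguard is inactive.

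Let $\zeta:=\max_i|g_i-s_i|$. Since $|g_i^+-s_i(x^+)|\le|\tilde g_i-s_i(x^+)|\le C\|\Delta y\|$, the quantity $\zeta$ is small from the next step on. Rule R then uses $M^S$ on $\mathcal B$, and Lemma 2.1(b) gives $\|\bar B-\nabla^2\Phi(y)\|\le C\zeta$. Consequently,

$$\Phi(y+\Delta y)-\Phi(y)=-\tfrac12\Delta y^\top\bar B\Delta y+O\big((\zeta+\|y\|)\|\Delta y\|^2\big),$$

so $\alpha=1$. The derivative of $s_i$ with respect to $x$ is $(I-s_is_i^\top)L_i/r_i$. Taylor expansion of $\nabla\Phi$ and of $s_i$, together with Lemma 2.1(b), now gives

$$\|y^+\|+\zeta^+\le C(\|y\|+\zeta)^2.$$

The second claim follows because $\|x-x_\mu\|\le\|y\|$. ∎

Combining the two phases gives the uniform rate.

**Theorem 3.6.** *Use Rule N or R, and suppose that the safeguard is used or that (1.3) holds. If $\theta_0$ is small, then*

$$\|x^k-x_\mu\|\le2^{-2^k}+C\sqrt\mu\quad(k\ge0),\qquad \|x^{k_2+j}-x_\mu\|\le2^{-2^j}\quad(j\ge0),$$

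*for some index $k_2\le2\log_2K+C$.*

*Proof.* By (3.6), the iterate $x^{k_*}$ of Lemma 3.4 lies in $\Omega_{\Lambda'}$ for a constant $\Lambda'$. For $k\le k_*$, use Lemma 3.4 and the bound $\|x_\mu-x_c\|\le C\sqrt\mu$ from (3.7). For $k\ge k_*$, use Lemma 3.5. ∎

We can now state an iteration bound in which $\mu$ does not appear.

**Theorem 3.7.** *Use Rule N or R, and suppose that the safeguard is used or that (1.3) holds. For each $\gamma<1$ there are $\eta,\bar\mu,C>0$ with the following property. If $0<\mu\le\bar\mu$ and $\|x^0-x_c\|+\|g^0-g^*\|\le\eta$ for some $\gamma$-strict multiplier $g^*$, then for every $\varepsilon\in(0,1/e)$,*

$$\|x^k-x_\mu\|\le\varepsilon\qquad\text{for all }\ k\ge3\log_2\log(1/\varepsilon)+C .$$

*Proof.* All constants above depend on $g^*$ only through $\gamma$. If $\varepsilon\ge\mu^{1/4}$, then $C\sqrt\mu\le\varepsilon/2$ for small $\bar\mu$, and the first estimate of Theorem 3.6 suffices. Otherwise $K\le4\log(1/\varepsilon)$, and the second estimate gives the result. ∎

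**Remark 3.8.** Strict complementarity is needed. Take $f(x)=|x|+\frac12(x-1)^2$, with $x_c=0$ and $g^*=1$. In the limit $\mu\to0$, every rule maps $(x,g)=(t,1-t)$ to $(t/2,1-t/2)$ for $0<t<1$. No bound of the form in Theorem 3.7 is then possible.

## 4. The Cost of Symmetrization

### 4.1. A Single Step

We first show that the symmetrized step usually fails to be quadratic, even when the dual variable is exact. Let $g^*$ be a $\gamma$-strict multiplier. For $v$ such that $L_iv\ne0$ for all $i\in\mathcal N$, define

$$\hat s_i:=\frac{L_iv}{|L_iv|},\qquad\phi(v):=\tfrac12\sum_{i\in\mathcal N}L_i^\top(I-\hat s_i\hat s_i^\top)g_i^* .$$

**Proposition 4.1.** *Suppose that some $j\in\mathcal N$ satisfies $\operatorname{rank}L_j=2$, $g_j^*\ne0$, and $\operatorname{Ker}L_j\ne\operatorname{Ker}L_i$ for all other $i\in\mathcal N$. For almost every $v$ there is $C$ such that, if $t>0$ is small, $\mu\le t^2$ and $(x^0,g^0)=(x_c+tv,g^*)$, then*

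$$\|x^1-x_c\|\ge t/C\quad\text{for Rules S1 and S2},\qquad\|x^1-x_c\|\le Ct^2\quad\text{for Rules N and R}.$$

*Proof.* The terms of $\phi$ with $\operatorname{rank}L_i=1$ vanish. Choose $v_0\in\operatorname{Ker}L_j$ outside the kernels of all other blocks of rank two in $\mathcal N$. The $j$-th term of $\phi$ has no limit at $v_0$, and the other terms are continuous there. Thus $\phi$ is a nonzero rational map, and $\phi(v)\ne0$ for almost every $v$. Fix such a $v$, and note that $v^\top\phi(v)=0$.

For Rules S1 and S2, equations (2.1), (2.2), (3.2) and Lemma 2.1(c) give $Bd^+=\phi(v)+o(1)$ as $t\to0$. The matrix $B$ is symmetric positive definite and $\|B\|\le C/t$. Hence

$$d^\top Bd\ge t/C,\qquad d^{+\top}Bd^+\ge\|Bd^+\|^2/\|B\|\ge t/C,\qquad d^\top Bd^+=o(t).$$

For any $\alpha\in[0,1]$, the new error $d^1=(1-\alpha)d+\alpha d^+$ therefore satisfies $d^{1\top}Bd^1\ge t/C$. This gives $\|d^1\|\ge t/C$.

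For Rules N and R, apply Lemma 3.3 and (3.3) with $F=\emptyset$ and $\delta=\|d\|$. ∎

For iTV, different blocks of rank two have different kernels. The hypothesis then asks only for one interior pixel at which the discrete gradient of $x_c$ vanishes and the multiplier does not.

### 4.2. A Lower Bound on the Number of Iterations

A single poor step might be corrected by the following ones. We now give a problem on which this does not happen. Let $h:=0.74$, let $w>0$ be a large constant, and take $c=1$ and

$$A=\begin{pmatrix}1&1\end{pmatrix},\qquad b=h-w,\qquad W=\begin{pmatrix}w&0&1\\0&w&(3+4\sqrt{-1})/5\end{pmatrix}. \tag{4.1}$$

Thus $L_1x=wx_1$, $L_2x=wx_2$ and $L_3x=x_1u+x_2u'$, where $u=(1,0)$ and $u'=(0.6,0.8)$.

The vector $\bar g_3:=(0.74,0.37)$ satisfies $u^\top\bar g_3=u'^\top\bar g_3=h$. For small $\kappa\ge0$, the vector

$$g(\kappa):=\big(-1+\kappa h/w,\ -1+\kappa h/w,\ (1-\kappa)\bar g_3\big)$$

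is therefore a multiplier for $x_c=0$, and it is strict when $\kappa>0$. Assumption 1.1 and condition (1.3) hold.

**Theorem 4.2.** *There are a value of $w$, a strict multiplier $g^*$ of (4.1), a neighbourhood $V$ of $g^*$, a nonempty open cone $\mathcal C\subset\mathbb R^2$ and $\eta>0$ such that the following holds. Let $x^0\in\mathcal C$, $\|x^0\|\le\eta$ and $g^0\in V$, and let $\mu$ be small.*

*(a) Under Rules S1 and S2, with or without the safeguard,*

$$0.03\,\|x^k\|_\infty\le\|x^{k+1}\|_\infty\le0.41\,\|x^k\|_\infty$$

*until the first $k$ with $\|x^k\|_\infty<K^2\mu$.*

*(b) For fixed $x^0$ and $\mu\to0$, these rules need at least $\frac14\log(1/\mu)$ iterations to reach $\|x^k-x_\mu\|\le\mu$. Without the safeguard they need $\Theta(\log(1/\mu))$ iterations.*

*(c) Rules N and R, with or without the safeguard, reach the same accuracy in at most $3\log_2\log(1/\mu)+C$ iterations.*

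*Proof.* We show that the iterates alternate between two thin cones next to the positive coordinate axes.

Let $J$ be the reflection that exchanges $u$ and $u'$, so that $J(p,q)=(0.6p+0.8q,\ 0.8p-0.6q)$. The iteration commutes with the *swap*

$$(x_1,x_2,g_1,g_2,g_3)\mapsto(x_2,x_1,g_2,g_1,Jg_3).$$

It therefore suffices to construct a set that is invariant under one iteration followed by the swap.

Write $x=\xi(1,-t)$ with $\xi,t>0$, and put $v:=(x+\Delta x)/\xi$. The matrix $\xi B$ and the right-hand side of (2.1) are continuous functions of $(t,g,\xi,\mu/\xi)$, including at $\xi=0$ and $\mu/\xi=0$. Wherever $\xi B$ is invertible, the same holds for $v$, $\tilde g$, $\beta/\xi$ and $(f^\mu(x)-f^\mu(x+\Delta x))/\xi$.

*Step 1: the limiting iteration.* Set $\xi=\mu/\xi=0$ and $g_1=g_2=-1$. Then $s_1=1$, $s_2=-1$, $M_1=2$ and $M_2=0$. With the multiplier $g(0)$, equation (2.1) becomes

$$\big(\operatorname{diag}(2w,0)+Y\big)v=L_3^\top\Big(\bar g_3-\tfrac12g_3-\tfrac12(s_3^\top g_3)s_3\Big),\qquad Y:=\frac{L_3^\top M^SL_3}{|u-tu'|}.$$

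Write $g_3=(p,q)$ and $\sigma:=0.6p+0.4q$. At $t=0$ the right-hand side is $(h-p,\ h-\sigma)$, and

$$Y_{12}=0.6-\sigma,\qquad Y_{22}=1-0.36p-0.48q\ge0.4 .$$

From now on $Y_{22}$ denotes this value at $t=0$. As $w\to\infty$ and $t\to0$, uniformly for $|g_3|\le1$,

$$v_2\to\lambda:=\frac{h-\sigma}{Y_{22}},\qquad-2wv_1\to\omega:=p-h+(0.6-\sigma)\lambda . \tag{4.2}$$

Under Rule S1, $\tilde g_3$ tends to $g_3+\lambda(u'-0.6g_3)$. Hence $J\tilde g_3$ tends to

$$(p^+,q^+):=\big(h+0.4q,\ (1-0.6\lambda)(0.8p-0.6q)\big). \tag{4.3}$$

Under Rule S2, $\tilde g_3$ tends to $u+M^S(\lambda u'-u)$. In the coordinates $(p,p'):=(u^\top g_3,\ u'^\top g_3)$, the limit of $J\tilde g_3$ is

$$(h,\ h+\omega). \tag{4.4}$$

*Step 2: an invariant set for $g_3$.* For each rule we find a compact subset $\Gamma$ of the unit disc with three properties:

- $\bar g_3$ is an interior point of $\Gamma$;
- $\omega>0$ and $0.031\le\lambda\le0.4$ on $\Gamma$;
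- the limit map, followed by projection onto the disc, sends $\Gamma$ into its interior relative to the disc.

For Rule S1, let $\Gamma_1:=\{p\ge0.8,\ q\ge0.25,\ p^2+q^2\le1\}$. On this set

$$p\le0.969,\qquad q\le0.6,\qquad0.58\le\sigma\le\sqrt{0.52}<0.7212,\qquad0.4\le Y_{22}\le0.592.$$

Thus $0.031\le\lambda\le0.4$. Since $(\sigma-0.6)(h-\sigma)\le0.0049$, we also have $\omega\ge0.06-0.0049/0.4>0$.

In (4.3) we have $0.84\le p^+\le0.98$ and $q^+\le0.8p-0.6q<0.63\le0.75p^+$. Furthermore,

$$q^+=\frac{(0.556-0.24q)(0.8p-0.6q)}{1-0.36p-0.48q}.$$

This expression increases with $p$, and at $p=0.8$ it decreases with $q\in[0.25,0.6]$. Hence $q^+\ge0.412\cdot0.28/0.424>0.27$, and so $0.275<q^+/p^+<0.75$. Whether or not $(p^+,q^+)$ is normalized by the projection, the result has first coordinate above $0.8$ and second coordinate above $0.25$.

At $\bar g_3$ we have $\sigma=0.592$, $\lambda=37/139$ and $\omega=0.008\lambda>0$. The image is $(0.888,\,0.310\ldots)$, an interior point of $\Gamma_1$. We take for $\Gamma$ the union of $\Gamma_1$ and a small closed disc around $\bar g_3$.

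For Rule S2, take $\Gamma:=\{|p-h|\le0.0005,\ |p'-h|\le0.004\}$, which lies in the open unit disc. Here $\sigma=0.3p+0.5p'$ and $Y_{22}=1-0.6p'$. Hence $|\sigma-0.592|\le0.00215$ and $|Y_{22}-0.556|\le0.0024$. This gives $0.26<\lambda<0.272$ and $0.001<\omega<0.0033$. By (4.4), the image lies in the interior of $\Gamma$.

*Step 3: the choice of $w$.* Choose $C_0$ such that $1/C_0<\omega/(2\lambda)<C_0$ on both sets $\Gamma$, and let $T:=[1/(C_0w),\,C_0/w]$. Keep $\xi=\mu/\xi=0$ and $g_1=g_2=-1$. By (4.2) and Step 2, for all large $w$, all $t\in T$ and all $g_3\in\Gamma$,

$$0.03<v_2<0.41,\qquad-v_1/v_2\in\operatorname{int}T,\qquad Jg_3^+\in\operatorname{int}\Gamma,\qquad\tilde g_1=-1+2v_1<-1, \tag{4.5}$$

where the interior of $\Gamma$ is relative to the disc.

To check the line-search, use the identity

$$f(x)-f(0)=\sum_i\big(|L_ix|-g_i(0)^\top L_ix\big)+\tfrac12(Ax)^2 .$$

It shows that the decrease produced by the unit step, divided by $\xi$, is $2w(1-v_2)+O(1)$, whereas $\beta/\xi=2w+O(1)$. Here $O(1)$ is uniform in $w$. For large $w$ we therefore have

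$$\big(f^\mu(x)-f^\mu(x+\Delta x)\big)/\xi>\tfrac12\,\beta/\xi . \tag{4.6}$$

Fix such a $w$, with $T\subset(0,1)$.

*Step 4: the actual iteration.* By continuity and compactness, there is $\epsilon_1>0$ such that (4.5) and (4.6) remain true whenever $t\in T$, $g_3\in\Gamma$, and $g_1+1$, $g_2+1$, $\xi$, $\mu/\xi$ all lie in $[0,\epsilon_1]$. In particular $\alpha=1$.

If $g_2=-1$ and $\mu/\xi=0$, then $M_2=0$ and $\tilde g_2=-1$, regardless of the other variables. Hence there is $\epsilon_2\in(0,\epsilon_1]$ such that $\tilde g_2\le-1+\epsilon_1$ if, in addition, $g_2+1$ and $\mu/\xi$ are at most $\epsilon_2$. Define

$$\mathcal T:=\{t\in T,\ \ g_3\in\Gamma,\ \ g_1\le-1+\epsilon_1,\ \ g_2\le-1+\epsilon_2,\ \ \xi\le\epsilon_2\}.$$

Suppose that the current point lies in $\mathcal T$ and that $\xi\ge\mu/\epsilon_2$. After one iteration and the swap, the new value of $\xi$ is $v_2\xi$ and the new value of $t$ is $-v_1/v_2$. The new $g_2$ equals $-1$ because of the projection, and the new $g_1$ is at most $-1+\epsilon_1$. Thus the new point lies in $\mathcal T$.

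On $\mathcal T$ we have $\|x\|_\infty=\xi$ and $r_i\ge\xi/C$ for all $i$. For small $\mu$, the condition $\xi\ge K^2\mu$ therefore implies both that $\xi\ge\mu/\epsilon_2$ and that the safeguard is inactive. Take $\mathcal C:=\{\xi(1,-t):\xi>0,\ t\in\operatorname{int}T\}$ and $g^*:=g(\kappa)$ with $\kappa>0$ small, and then choose $V$ and $\eta$ small. This proves (a).

Since $\log(1/0.03)<3.51$, part (a) gives $\|x^k\|_\infty\ge\mu^{0.88}\|x^0\|_\infty$ for all $k\le K/4$, when $\mu$ is small. By (3.7), $\|x_\mu\|\le C\mu$. This proves the lower bound in (b). Without the safeguard, the contraction continues until $\xi<\mu/\epsilon_2$, after which Lemma 3.5 applies. This gives the matching upper bound.

Part (c) is Theorem 3.7 with $\varepsilon=\mu$. ∎

## 5. Continuation

The continuation scheme of [4] reduces $\mu$ by a bounded factor per stage, so it has of order $\log(1/\tilde\mu)$ stages for a target value $\tilde\mu$. Theorem 3.7 permits much larger reductions, because its neighbourhood does not shrink with $\mu$.

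Keep $c$ fixed and set

$$\mu_j:=\max\big\{\tilde\mu,\ \exp\big(-(\log10)^{2^j}\big)\big\},\qquad j=0,1,\dots$$

Stage $j$ iterates on $f^{\mu_j}$ until $\|\nabla f^{\mu_j}(x)\|\le\mu_j$. It then passes $x$ and $g:=s$, computed with $\mu_j$, to the next stage. The process ends after the first stage with $\mu_j=\tilde\mu$.

**Theorem 5.1.** *Use Rule N or R, and suppose that the safeguard is used or that (1.3) holds. For every starting point there is $C$ such that, for all small $\tilde\mu$, this scheme solves at most $C\log\log(1/\tilde\mu)$ linear systems and returns $x$ with $f(x)-f(x_c)\le C\tilde\mu$. Under Rule R all these systems are symmetric positive definite.*

*Proof.* Let $\mu$ be small and $\|\nabla f^\mu(x)\|\le\mu$. By convexity,

$$f^\mu(x_c+td)\le f(x_c)+\mu t\|d\|\qquad(0\le t\le1).$$

If $\|d\|>1$, then $\Omega_1$ would contain a point at distance one from $x_c$, contrary to (3.7). Hence $x\in\Omega_1$, which proves the claim about $f(x)$.

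By (3.7) we also have $\|d\|\le C\sqrt\mu$ and $|s_i|\le\gamma'$ on $\mathcal N$, for a constant $\gamma'<1$. Every accumulation point of such vectors $s$ as $\mu\to0$ is therefore a $\gamma'$-strict multiplier. By compactness, there is $\hat\mu>0$ such that every stage with $\mu_j\le\hat\mu$ ends in a neighbourhood covered by Theorem 3.7 for $\gamma'$. We take $\hat\mu\le\bar\mu$.

The gradient of $f^\mu$ has Lipschitz constant $C/\mu$. Applying Theorem 3.7 with $\varepsilon=\mu_j^2/C$ shows that each subsequent stage $j$ takes at most $C\log\log(1/\mu_j)$ iterations. The numbers $\log\log(1/\mu_j)$ double from each stage to the next, except possibly at the last. Their sum is therefore at most $3\log\log(1/\tilde\mu)$.

The finitely many initial stages do not depend on $\tilde\mu$ once it is small. Each of them terminates. Indeed, for fixed $\mu$, Lemma 2.1(a) shows that $B$ is uniformly bounded and positive definite on the compact initial sublevel set. The step-sizes are then bounded below, and each iteration reduces $f^\mu$ by at least a fixed multiple of $\|\nabla f^\mu\|^2$. ∎

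## 6. Conclusions

The skew part of the primal-dual Newton matrix vanishes at the solution of the smoothed problem. On vanishing coefficients, however, it need not become small until the error is of order $\mu$. Discarding it breaks a secant equation, and can raise the local iteration count from $O(\log\log(1/\mu))$ to $\Theta(\log(1/\mu))$. Using the Hessian block plus a rank-one term on those coefficients gives a symmetric positive definite method whose local iteration bound is independent of $\mu$.

We do not know whether the safeguard can be omitted when (1.3) fails. We have not analysed truncated conjugate gradients, and the practical gain at moderate values of $\mu$ remains to be measured.
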